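# Gaussian Matching over Permutation Groups: A Zero–One Law for Detection, and Polynomial-Time Recovery for Non-Giant Primitive Groups

Claude

*Autonomous unpublished manuscript*

The following results are proved below. The correlation is a constant and the group is known. Algorithms may use a polynomial-size table that depends only on the group and the correlation.

- **Detection, for every sequence of permutation groups.** Either no test has vanishing error at any correlation $\rho<1$, or a polynomial-time test has vanishing error at every $\rho>0$. An explicit parameter of the group decides which case holds (Theorem 2.1).
- **Recovery, for every primitive group except the two "giants"**, the symmetric and alternating groups on all coordinates. At every $\rho>0$, the hidden element is found exactly in polynomial time, with probability tending to 1 (Theorem 2.2).

The algorithmic results use published consequences of the classification of finite simple groups, stated in Section 2.2.

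## 1 Problem Formulation and Model

Let $G$ be a group of permutations of a set $\Omega$ with $N$ points. Draw independent pairs

$$(\mathcal A(\omega),\mathcal B'(\omega))\sim\mathcal N\left(0,\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}\right),\qquad \omega\in\Omega,$$

where $\rho\in(0,1)$. For an unknown $g\in G$, define $\mathcal B(g\omega)=\mathcal B'(\omega)$. Write $\mathbb P_g$ for the law of $(\mathcal A,\mathcal B)$ and $\mathbb P_G$ for the average of these laws over $G$. Write $\mathbb Q$ for the law of two independent standard Gaussian arrays.

The tensor model in Hu's note, restricted to entries with distinct indices, is the case of $\mathrm{Sym}(n)$ acting on the $m$-subsets of $[n]$. That note adapts the degree profiles of Ding et al. (2021) and asks how the tolerable noise depends on the order $m$. We ask how it depends on the group, and consider two tasks.

- *Detection* is testing $\mathbb Q$ against $\{\mathbb P_g\}$. The *error* of a test is the larger of $\mathbb Q(\text{accept})$ and $\max_g\mathbb P_g(\text{reject})$.
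- *Recovery* is finding $g$ exactly.

We also use the *binary model*, in which $\mathcal A(\omega)$ and $\mathcal B'(\omega)$ are uniform signs with correlation $\theta\in(0,1]$. Taking signs turns the Gaussian model into the binary model with $\theta=\frac2\pi\arcsin\rho\ge 2\rho/\pi$.

Running times count real arithmetic operations and Gaussian samples. They include reading a table that depends only on $G$ and the correlation. The proofs specify the table. We make no claim about the cost of building it from arbitrary generators of $G$.

## 2 Gaussian Matching over Permutation Groups

**Notations.**

1. $G$ is a *giant* if it contains $\mathrm{Alt}(\Omega)$. The setwise stabilizer of $\Delta\subseteq\Omega$ is $G_\Delta$. A *base* is a set with trivial pointwise stabilizer.
2. A *quotient* is the group that $G$ induces on the classes of a $G$-invariant partition of $\Omega$.
3. A *block* is a nonempty set whose $G$-translates are pairwise equal or disjoint. It may meet several orbits. A *section* is the group that $G_\Delta$ induces on the classes of a $G_\Delta$-invariant partition of a block $\Delta$.
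4. $r(G)$ is the number of irreducible summands of the real representation $\mathbb R^\Omega$, counted with multiplicity.
5. $\odot$ is the entrywise product. In an exponent of $N$, $O(\cdot)$ hides an absolute constant. Other asymptotic notation may depend on the correlation, but never on $G$ or $g$.

### 2.1 Detection via Sections

We single out two ways of passing to a quotient.

- In a *$D$-cover step*, every class has at most $D$ points.
- In an *alternating step*, $G$ contains $\mathrm{Alt}(\Sigma)$, acting trivially outside $\Sigma$, for every class $\Sigma$.

The *height* $\operatorname{ht}(G)$ is the least $D\ge1$ such that $\Omega$ can be reduced to one point in at most $D$ successive steps, each a $D$-cover step or an alternating step. Giants have height 1, and $\mathrm{Sym}(a)\wr\mathrm{Sym}(b)$ on $ab$ points has height at most 2. A primitive group that is not a giant has height $N$.

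**Theorem 2.1** (Zero–one law)**.** *For each $\rho\in(0,1)$ there are functions $\varepsilon_\rho$ and $\Phi_\rho$, with $\varepsilon_\rho(D)\to0$ as $D\to\infty$ and $\Phi_\rho$ finite, such that every finite permutation group $G$ satisfies the following.*

1. *Some test with running time $O(N^{O(\rho^{-8})})$ has error at most $\varepsilon_\rho(\operatorname{ht}(G))$.*
2. *$\chi^2(\mathbb P_G\|\mathbb Q)\le\Phi_\rho(\operatorname{ht}(G))$.*

*Hence, for any sequence of permutation groups, the following are equivalent in the Gaussian model:*

- *(a) the height tends to infinity;*
- *(b) for some fixed $\rho\in(0,1)$, some test has error tending to 0;*
- *(c) for every fixed $\rho\in(0,1)$, a polynomial-time test has error tending to 0.*

**Remark 1** (The role of the order $m$)**.** For $2\le m<n/2$, the action of $\mathrm{Sym}(n)$ on $m$-subsets is primitive and not a giant. So the order matters to the threshold only through whether $m=1$.

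Hu's first algorithm compares the empirical distributions of slices, and these are unchanged when the entries of a slice are shuffled. For an array of $n$ independent slices, the shuffles and the relabelling generate $\mathrm{Sym}(n^{m-1})\wr\mathrm{Sym}(n)$. Its height is at most 2 for every $m$. In that model, no test based on these distributions has vanishing error at a constant $\rho<1$, however large $m$ is.

**Remark 2** (Earlier work)**.** Both sides of the law were known for particular groups. For $\mathrm{Sym}(N)$, impossibility is due to Bai and Hsing (2005), and Jiao et al. (2025) determine the threshold. For $\mathrm{Sym}(n)$ acting on pairs, Ding and Li (2022) give a polynomial-time matching algorithm at every constant correlation. Theorem 2.1 shows that no permutation group behaves in a third way. There is no critical correlation inside $(0,1)$, and detection at constant correlation has no statistical–computational gap.

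The cycle formula in Lemma 4 is the one used by Bai and Hsing (2005) and Wu et al. (2023). Lemma 1 resembles the structure theorems for groups with few orbits of Cherlin and Hrushovski (2003) and Braunfeld (2022), but does not use them.

*Proof of Theorem 2.1.* Call a permutation group *$D$-rich* if it is contained in one of the following:

- a primitive group of degree at least $D$ that is not a giant;
- $\mathrm{Sym}(a)\times\mathrm{Sym}(\ell)$ acting on $[a]\times[\ell]$, with $a,\ell\ge D$.

Suppose $D=\operatorname{ht}(G)-1\ge10$. By Lemma 1, either $r(G)\ge D$ or $G$ has a $D$-rich section. Lemma 3 gives a test for $G$ in the first case and for the section in the second. Lemma 2 transfers a test from a section to $G$. This proves part 1, and part 2 is Lemma 4.

Part 1 gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is immediate. Every event $E$ satisfies $\mathbb P_G(E)^2\le(1+\chi^2)\,\mathbb Q(E)$. By part 2, the error therefore stays away from 0 along any subsequence of bounded height. This gives (b)$\Rightarrow$(a). $\square$

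**Lemma 1** (Structure)**.** *Let $D\ge10$. If $r(G)<D$ and $G$ has no $D$-rich section, then $\operatorname{ht}(G)\le D$.*

*Proof of Lemma 1.* Every section of a quotient is a section of $G$. A proper quotient has smaller $r$, because the functions constant on classes form a proper subrepresentation. So it suffices to find one nontrivial step whenever $N\ge2$.

Suppose there is no nontrivial $D$-cover step. Then $G\ne1$, and

$$\text{every block with at least two points has more than } D \text{ points.}\tag{1}$$

Let $M=\prod_iT_i$ be a minimal normal subgroup of $G$, where the $T_i$ are isomorphic simple groups. Let $O$ be any nontrivial $M$-orbit. It is a block.

Consider a block $\Delta\subseteq O$ with at least two points. The group $M_\Delta$ is transitive on $\Delta$ and normal in $G_\Delta$. Choose a partition of $\Delta$ into at least two classes on which $G_\Delta$ acts primitively, and call it the *top* of $\Delta$. Its classes are blocks. If it has at least $D$ classes, the induced group is a giant by hypothesis. The image of $M_\Delta$ then contains the alternating group.

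**The factors are alternating.** First take $\Delta\subseteq O$ minimal among blocks with at least two points. Its top consists of singletons. By (1), $\mathrm{Alt}(D+1)$ is a quotient of a subgroup of $M$, and hence of a subgroup of $T_i$. So $T_i$ is nonabelian and has no nontrivial action on $D$ or fewer points.

It follows that the top of $O$ has $a>D$ classes. The image of $M$ on them is a product of nonabelian simple groups, so it equals $\mathrm{Alt}(a)$. Thus one factor $T_i\cong\mathrm{Alt}(a)$ acts naturally on the classes, and the others act trivially.

**The classes are single points.** Suppose a class $\Delta$ of the top of $O$ has at least two points. We have

$$M_\Delta=\mathrm{Alt}(a-1)\times\prod_{j\ne i}T_j .$$

So the top of $\Delta$ has at least $a-1\ge D$ classes. As before, $M_\Delta$ acts on them through one of its factors, naturally.

The $G_O$-translates of these classes partition $O$. As an $M$-set, this partition has one of two forms. In each, the group induced by $G_O$ normalizes the group induced by $M$.

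- It is the set of ordered pairs of distinct elements of $[a]$, under $T_i$. The normalizer is $\mathrm{Sym}(a)\times C_2$, where $C_2$ reverses pairs. So $G_O$ induces a subgroup of $\mathrm{Sym}(a)$ on the unordered pairs.
- It is $[a]\times[a]$, under $T_i\times T_j$. The normalizer is $\mathrm{Sym}(a)\wr C_2$ in product action.

Both give a section contained in a primitive non-giant group of degree at least $D$. This contradicts the hypothesis.

**The alternating step.** Every nontrivial $M$-orbit is now a natural orbit of one $T_i$ and is fixed pointwise by the other factors. The supports $\Sigma_i$ of the $T_i$ are therefore disjoint, and $G$ permutes them.

Write $\Sigma_i=[a]\times[\ell]$, with $T_i$ acting on the first coordinate. The stabilizer of $\Sigma_i$ normalizes $T_i$, so it induces a subgroup of $\mathrm{Sym}(a)\times\mathrm{Sym}(\ell)$. The hypothesis gives $\ell<D$. Each set $\{u\}\times[\ell]$ is a block, so (1) forces $\ell=1$.

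Hence $T_i=\mathrm{Alt}(\Sigma_i)$. The sets $\Sigma_i$ and the remaining singletons define a nontrivial alternating step. $\square$

**Lemma 2** (Lifting a test)**.** *If a section of $G$ has a test with error $\varepsilon$, then $G$ has a test with error at most $400\varepsilon$ that calls it at most $4N^2$ times.*

*Proof of Lemma 2.* Let the section live on the block $\Delta$, whose distinct translates are $t_1\Delta,\dots,t_s\Delta$. For each class $C$ of the section, put

$$\mathcal A^i(C)=|C|^{-1/2}\sum_{\omega\in C}\mathcal A(t_i\omega),$$

and define $\mathcal B^i$ in the same way. If $gt_i\Delta=t_j\Delta$, then $(\mathcal A^i,\mathcal B^j)$ is an instance for the section with hidden element $t_j^{-1}gt_i$. These $s$ instances are independent.

Let $\psi\in\{0,1\}$ be the given test, run with fresh randomness at each call. Draw independent standard Gaussian arrays $\tilde{\mathcal A}^i,\tilde{\mathcal B}^j$, and set

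$$K_{ij}=\psi(\mathcal A^i,\mathcal B^j)-\psi(\mathcal A^i,\tilde{\mathcal B}^j)-\psi(\tilde{\mathcal A}^i,\mathcal B^j)+\psi(\tilde{\mathcal A}^i,\tilde{\mathcal B}^j).$$

Accept if $K=s^{-1}\sum_{i,j}K_{ij}\ge1/2$.

Relabel so that matched translates have equal indices. For $i\ne j$, we have $\mathbb EK_{ij}^2\le16\varepsilon$. Also, $K_{ij}$ has mean zero given the four arrays with index $i$, and given those with index $j$. So the sums $K_{ij}+K_{ji}$, $i<j$, are orthogonal. Their total contribution to $K$ has $L^2$ norm at most $\sqrt{32\varepsilon}$.

Each $K_{ii}$ is within $4\sqrt\varepsilon$ in $L^2$ of 1 under $\mathbb P_g$, and of 0 under $\mathbb Q$. So $K$ is within $10\sqrt\varepsilon$ of the same value, and Markov's inequality gives the claim. $\square$

**Lemma 3** (Basic tests)**.** *If $r(G)\ge D$, or if $G$ is $D$-rich, then $G$ has a test with running time $O(N^{O(\rho^{-8})})$ whose error tends to 0 as $D\to\infty$, uniformly in $G$.*

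*Proof of Lemma 3.* **Many summands.** Let $\Pi_1,\dots,\Pi_r$ project onto mutually orthogonal irreducible summands, of dimensions $d_j$. Put

$$U_j=\frac{\|\Pi_j\mathcal A\|^2-d_j}{\sqrt{2d_j}},\qquad U'_j=\frac{\|\Pi_j\mathcal B\|^2-d_j}{\sqrt{2d_j}} .$$

Since $\|\Pi_j\mathcal B\|=\|\Pi_j\mathcal B'\|$, the products $U_jU'_j$ are independent. Their mean is $\rho^2$ under $\mathbb P_g$ and 0 under $\mathbb Q$. Their variance is at most $\mathbb EU_j^4\le15$. Thresholding their sum at $\rho^2r/2$ gives error at most $60/(\rho^4D)$.

**Primitive groups and balanced grids.** A test for a group also serves its subgroups. So let $G$ be primitive and not a giant, or let $G=\mathrm{Sym}(a)\times\mathrm{Sym}(\ell)$ with $D\le a\le\ell\le a^7$. In the second case $G$ itself has a bipartite model in the sense of Section 2.2.

Take signs and run Algorithm 1 below. By statement (3), its list contains $g$ with probability $1-o(1)$. Accept if some listed element has score (2) at least $\theta N/2$. By Hoeffding's inequality, this happens with probability $1-o(1)$ under $\mathbb P_g$, and with probability at most $|G|e^{-\theta^2N/8}$ under $\mathbb Q$.

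In both cases $\log|G|=o(N)$. For primitive groups this follows from Fact C below. For grids, $\log|G|\le14\ell\log a$.

**Unbalanced grids.** Let $\ell>a^7$. For $i<j$ in $[a]$, put

$$\hat{\mathcal A}(i,j)=\frac1{\sqrt2}\Big(\ell^{-1/2}\sum_{z\in[\ell]}\mathcal A(i,z)\mathcal A(j,z)+\zeta_{ij}\Big),$$

where the $\zeta_{ij}$ are fresh standard Gaussians. Define $\hat{\mathcal B}$ likewise, with its own noise. The permutation of $[\ell]$ has no effect on these sums.

The pair $(\hat{\mathcal A},\hat{\mathcal B})$ has the mean and covariance of the Gaussian model for $\mathrm{Sym}(a)$ on pairs. The correlation is $\rho^2/2$ under $\mathbb P_g$ and 0 under $\mathbb Q$. Apply the test just constructed for that primitive group.

Because of the added noise, the acceptance probability is a smooth function of the vector of normalized sums. Its third derivatives in unit directions are at most $\sqrt6$. That vector is $\ell^{-1/2}$ times a sum of $\ell$ independent centered vectors $\xi_z$ with $\mathbb E\|\xi_z\|^3=O(a^3)$.

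Replace the $\xi_z$ one at a time by Gaussian vectors with the same covariance. By Taylor's formula, the acceptance probability changes in total by $O(a^3/\sqrt\ell)=O(a^{-1/2})$. The running time is $O(N^{O(\rho^{-8})})$, since the correlation is now $\rho^2/2$. $\square$

**Lemma 4** (Second moment)**.** *For $\rho<1$, the divergence $\chi^2(\mathbb P_G\|\mathbb Q)$ is bounded in terms of $\rho$ and $\operatorname{ht}(G)$.*

*Proof of Lemma 4.* Put $x=\rho^2$. For $C>0$, define

$$Z(\Omega,C)=\mathbb E_{g\in G}\prod_{\gamma}(1-x^{|\gamma|})^{-C},$$

where $\gamma$ runs over the cycles of $g$ on $\Omega$. By Mehler's formula, the likelihood ratio of one pair is a kernel with eigenvalues $1,\rho,\rho^2,\dots$. The $\mathbb Q$-expectation of the product of the likelihood ratios for $g$ and $g'$ factors over the cycles of $g^{-1}g'$. A cycle of length $j$ contributes $\sum_{i\ge0}\rho^{2ij}$. Hence $1+\chi^2=Z(\Omega,1)$.

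Let $D=\operatorname{ht}(G)$. We show that each step $\Omega\to\Omega'$ satisfies $Z(\Omega,C)\le Z(\Omega',C')$, with $C'$ depending only on $x,C,D$. This suffices, because $Z=(1-x)^{-C}$ on a single point.

In a $D$-cover step, a cycle of length $j$ on $\Omega'$ lies under at most $D$ cycles, each of length at least $j$. So $C'=CD$ works.

In an alternating step, multiply $g$ by an independent uniform element of $\prod_\Sigma\mathrm{Alt}(\Sigma)$, and condition on $g$. Fix a cycle of $j$ classes, each of size $a$. The return map on one of these classes is uniform on a coset of $\mathrm{Alt}(a)$. Return maps of different cycles are independent.

Put $y=x^j$ and $z_i=(1-y^i)^{-C}\ge1$. The fixed cycle contributes $\prod_\gamma z_{|\gamma|}$, where $\gamma$ runs over the cycles of the return map. The cycle index identity reads

$$\sum_{a\ge0}t^a\,\mathbb E_{\mathrm{Sym}(a)}\prod_\gamma z_{|\gamma|}=\frac1{1-t}\exp\Big(\sum_{i\ge1}\frac{t^i(z_i-1)}i\Big).$$

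So the mean over $\mathrm{Sym}(a)$ is at most $\exp(\sum_i(z_i-1)/i)\le e^{\kappa y}$, where $\kappa=C(1-x)^{-C-2}$.

The product is at least 1, so its mean over a coset of $\mathrm{Alt}(a)$ is at most

$$2e^{\kappa y}-1\le e^{2\kappa y}\le(1-y)^{-2\kappa}.$$

Thus $C'=2\kappa$ works. $\square$

### 2.2 Matching over Primitive Groups

From here on we work in the binary model and put $L=\lceil2\theta^{-4}\rceil$.

For graphs, guessing seeds means guessing the coset of their stabilizer that contains $g$. The next definition lists what the seeded algorithm needs from that subgroup.

An *$L$-frame of size $n$* for a subgroup $H\le G$ consists of disjoint $H$-sets $V_1,V_2$ with $n\le|V_i|\le n^8$, and $H$-equivariant maps

$$\phi_0,\dots,\phi_L:V_1\cup V_2\to\Omega,\qquad c:V_1\times V_2\to\Omega,$$

subject to three conditions:

- (F1) $H$ acts faithfully on $V=V_1\cup V_2$.
- (F2) The map $(a,v)\mapsto\phi_a(v)$ is injective, and its image is disjoint from the image of $c$.
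- (F3) The map $c$ is injective in each argument when the other is fixed.

We write $c(v,u)=c(u,v)$. Condition (F3) allows $c$ to be a Latin square, so that $n^2$ matrix entries may be built from only $n$ independent variables.

---

**Algorithm 1** Matching via a frame

**Input:** Sign arrays $\mathcal A,\mathcal B$; a subgroup $H\le G$ that is trivial or has an $L$-frame; representatives $t$ of the cosets $tH$.

1. Start with an empty list.
2. If $H$ is trivial, add every $t$ to the list.
3. Otherwise, for each $t$, run Sub-Algorithm 1 on $(\mathcal A,\mathcal B\circ t)$. If it returns $\{(v,hv):v\in V\}$ for some $h\in H$, add $th$ to the list.
4. For each listed $g'$, compute the score
$$s(g')=\sum_{\omega}\mathcal A(\omega)\mathcal B(g'\omega).\tag{2}$$

**Output:** A listed element with the largest score, or error if the list is empty.

---

In step 3, the set $\phi_0(V)$ is a base for $H$. So $h$ is found in polynomial time from a stabilizer chain stored in the table.

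**Theorem 2.2** (Guarantee of Algorithm 1)**.** *Fix $\theta\in(0,1]$. Let $G$ be primitive of degree $N$ and not a giant. For a suitable $H$, Algorithm 1 runs in time $O(N^{O(\theta^{-4})})$ and outputs $g$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $G$ and $g$.*

*If $G$ is affine, or almost simple with classical socle, the time is $O(N^{O(\log(2/\theta))})$. The same statements hold in the Gaussian model with $\rho$ in place of $\theta$.*

**Remark 3** (From graph matching to primitive groups)**.** For $\mathrm{Sym}(n)$ on pairs, polynomial-time recovery is due to Ding and Li (2022, 2023). We borrow their plan: enumerate a constant number of seeds, let the number of features grow faster than their correlation decays, and choose a candidate by its score. Their analysis uses the independence of distinct edges, which a frame need not have. Our path expansion is closer to the tree counts of Mao et al. (2023).

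For tensors of any order $2\le m<n/2$, Theorem 2.2 gives the exact recovery that Hu conjectures for vanishing noise. It does so at every constant noise level, with a different algorithm. For $G=\mathrm{AGL}(d,2)$, it recovers an affine change of variables between a random Boolean function and a noisy copy in time $2^{O(d)}$ for fixed $\theta$. Exhaustive search has about $2^{d^2}$ candidates.

**Remark 4** (The hypotheses)**.** Giants must be excluded when $\theta<1$. Even if $g$ is revealed up to rotations of $\lfloor N/3\rfloor$ disjoint triples, each rotation is independently misjudged with constant probability.

For unrestricted $G$, recovery contains the decoding of an arbitrary binary linear code. Let a codeword $w$ act on $[n]\times\mathbb F_2$ by $(i,u)\mapsto(i,u+w_i)$. Put $\delta=(1-\theta)/2$. Suppose $w'$ is $w$ with each bit flipped independently with probability $\delta^2/(\delta^2+(1-\delta)^2)$. Draw $\mathcal A$ and treat each $i$ as follows.

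- If $\mathcal A(i,0)=\mathcal A(i,1)$, flip each of the two entries independently with probability $\delta$ to obtain $\mathcal B(i,\cdot)$.
- Otherwise, with probability $2\delta(1-\delta)$ give both entries $\mathcal B(i,\cdot)$ one common uniform sign. With the remaining probability set $\mathcal B(i,u)=\mathcal A(i,u+w'_i)$.

The result has law $\mathbb P_w$.

*Proof of Theorem 2.2.* A *model* for a subgroup $H_0\le G$ is an $H_0$-equivariant injection $\iota$ into $\Omega$ from one of the following sets.

- *Complete:* the 2-subsets of a set $Z$ on which $H_0$ acts faithfully.
- *Bipartite:* $Z_1\times Z_2$, where $Z_1,Z_2$ are $H_0$-sets, the action on their disjoint union is faithful, and $|Z_1|\le|Z_2|\le|Z_1|^7$.
- *Linear:* a finite vector space $W$ on which $H_0$ acts faithfully and linearly.

Let $G$ be any group with a subgroup $H_0$ of index $N^{O(1)}$ that is trivial or has a model. Lemma 5 gives a subgroup $H$ of index $N^{O(L)}$ that is trivial or has an $L$-frame of size tending to infinity. The index is $N^{O(\log L)}$ for a linear model. If $g=th$, then $(\mathcal A,\mathcal B\circ t)$ has law $\mathbb P_h$. By Theorem 2.3,

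$$\text{for every such } G,\text{ the list contains } g \text{ with probability } 1-o(1).\tag{3}$$

By Lemma 6, every primitive non-giant group is of this kind. In the affine and classical cases, $H_0$ is trivial or its model is linear. By Lemma 7, $g$ is the unique maximizer of the score over $G$ with probability $1-o(1)$. Each coset costs time $N^{O(1)}$. The Gaussian statement follows by taking signs. $\square$

**Lemma 5** (From models to frames)**.** *Let $N$ be large in terms of $L$, and let $H_0$ have a model. Then $H_0$ has a subgroup $H$ of index $N^{O(L)}$ that is trivial or has an $L$-frame of size at least $(\log N)^{1/9}$. For a linear model the index is $N^{O(\log L)}$.*

*Proof of Lemma 5.* If $Z$ or $Z_1$ has at most $(\log N)^{1/8}$ points, then $|H_0|\le N$ and we take $H=1$. Assume otherwise in the first two cases.

**Complete model.** Let $H$ fix $2L+3$ distinct points $s_*$ and $s_{i,a}$, where $i\in\{1,2\}$ and $0\le a\le L$. Let $V_1,V_2$ be two copies of the rest of $Z$. For $v\in V_i$, put $\phi_a(v)=\iota\{s_{i,a},v\}$. Put $c(u,v)=\iota\{u,v\}$ if $u\ne v$ in $Z$, and $c(u,u)=\iota\{s_*,u\}$.

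**Bipartite model.** Let $H$ fix distinct points $s_{i,0},\dots,s_{i,L}\in Z_i$ for $i=1,2$, and let $V_i$ be the rest of $Z_i$. Put $\phi_a(v)=\iota(v,s_{2,a})$ on $V_1$ and $\phi_a(v)=\iota(s_{1,a},v)$ on $V_2$. Let $c$ be the restriction of $\iota$.

**Linear model.** Let $j=\lceil\log_2(2L+3)\rceil$. If $\dim W\le j$, then $|H_0|\le N^j$ and we take $H=1$.

Otherwise write $W=U\oplus W'$ with $\dim U=j$. Let $H$ consist of the elements that fix $U$ pointwise and preserve $W'$. Its index is at most $|W|^{2j}\le N^{2j}$, and it is faithful on $W'$. If $|W'|\le(\log N)^{1/8}$, then $|H|\le N$ and we pass to the trivial subgroup.

In the remaining case, let $V_1,V_2$ be copies of $W'$ and choose distinct vectors $u_*,u_{i,a}\in U$. Put

$$\phi_a(v)=\iota(u_{i,a}+v)\quad(v\in V_i),\qquad c(v,v')=\iota(u_*+v+v').$$

In all three cases, (F2) and (F3) follow from the injectivity of $\iota$. $\square$

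The next two lemmas use the following published facts about a primitive group $G$ of degree $N$.

**Fact A** (O'Nan–Scott; see Liebeck et al., 1988)**.** Either $G$ is almost simple, or it is contained in one of these groups:

- $\mathrm{AGL}(d,p)$ on $\mathbb F_p^d$;
- $\mathrm{Sym}(b)\wr\mathrm{Sym}(k)$ on $[b]^k$, with $b\ge5$ and $k\ge2$;
- $T^k.(\mathrm{Out}(T)\times\mathrm{Sym}(k))$ on the cosets of the diagonal in $T^k$, with $T$ nonabelian simple and $k\ge2$.

**Fact B** (Liebeck and Shalev, 1999; see Halasi et al., 2019, Sections 2–4)**.** Let $G$ be almost simple with socle $G_0$. Then $G$ has a base of absolutely bounded size, unless $G_0=\mathrm{Alt}(n)$ acts on subsets or on partitions of $[n]$ into equal parts, or $G_0$ is classical in a *subspace action*.

In a subspace action, let $\mathbb V=\mathbb F_q^d$ be the natural module. Up to duality, $\Omega$ is a $G_0$-orbit of one of the following:

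- subspaces $U$ of dimension $k\le d/2$;
- pairs of subspaces $U,U'$ of dimensions $k\le d/2$ and $d-k$, with $G_0$ linear;
- quadratic forms polarizing to the symplectic form, with $q$ even. Here we put $k=1$.

In these cases $|G:G_0|=O(d\log q)$, and $N\ge q^{c_0kd}$ for an absolute $c_0>0$. The last bound is read off from the degree formulas in Burness and Giudici (2016, Section 4.1).

**Fact C** (Halasi et al., 2019, Corollary 1.3)**.** If $G$ is not a giant, it has a base of size at most $\max\{\sqrt N,25\}$.

**Lemma 6** (Models in primitive groups)**.** *Every primitive non-giant group has a subgroup $H_0$ of index $N^{O(1)}$ that is trivial or has a model. In the affine and classical cases, any model used is linear.*

*Proof of Lemma 6.* Models restrict to subgroups, so we may replace $G$ by an overgroup and intersect afterwards. If $|G|\le N^{O(1)}$, take $H_0=1$. This covers all groups with a bounded base. We go through the other cases of Facts A and B.

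**Affine.** Take $H_0=\mathrm{GL}(d,p)$, of index $N$, with $\iota$ the identity.

**Product.** Let $H_0$ stabilize the point $(1,\dots,1)$ and a set $I$ of $\lfloor k/2\rfloor$ coordinates. Its index is at most $2^kN\le N^2$. Take $Z_1=I\times\{2,\dots,b\}$ and $Z_2=I^c\times\{2,\dots,b\}$. Send $((i,u),(j,v))$ to the point with $u$ in position $i$, $v$ in position $j$, and 1 elsewhere.

**Diagonal.** The subgroup $\mathrm{Sym}(k)$ has index $N|\mathrm{Aut}(T)|\le N^3$, since $T$ is generated by two elements. If $k\le4$, the order of $G$ is polynomial.

Otherwise fix $t\ne1$ in $T$. Send $\{i,j\}$ to the coset of the tuple with $t$ in positions $i,j$ and 1 elsewhere. Any two such tuples have a common coordinate equal to 1, so this map is injective. It is a complete model for $\mathrm{Sym}(k)$.

**Subsets.** Let $\mathrm{Sym}(n)$ act on $m$-subsets, with $2\le m\le n/2$.

If $m\le\sqrt n$, let $H_0$ fix an $(m-2)$-set $R$ pointwise. Its index is at most $n^m\le N^2$. The map $\{u,v\}\mapsto R\cup\{u,v\}$ is a complete model on $[n]\setminus R$.

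If $m>\sqrt n$, let $H_0$ stabilize an $m$-set $Z_1$, with complement $Z_2$. Its index is $N$. The map $(u,v)\mapsto(Z_1\setminus\{u\})\cup\{v\}$ is a bipartite model.

**Partitions.** Let $\mathrm{Sym}(n)$ act on partitions into $b$ parts of size $a$. If $a=2$, then $n!\le nN^2$.

If $a\ge3$, let $H_0$ stabilize one partition and the union $Z_1$ of $\lfloor b/2\rfloor$ of its parts. Its index is at most $2^bN\le N^2$. With $Z_2=[n]\setminus Z_1$, send $(u,v)$ to the partition obtained by exchanging $u$ and $v$. This is injective because $a\ge3$.

**Subspace actions.** If $d\le100k$, then $|G|\le|G:G_0|\,q^{d^2}\le N^{O(1)}$. Let $d>100k$. By Fact B, it suffices to find a linear model for a subgroup of $G_0$ of index $N^{O(1)}q^{O(kd)}$.

We work in the matrix group $\hat G_0$, which is $\mathrm{SL}$, $\mathrm{SU}$, $\mathrm{Sp}$, or the derived subgroup of the orthogonal group. Each subgroup below fixes a nonzero vector, so it embeds in $G_0$.

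*Linear groups.* Choose $\mathbb V=E\oplus W$ with $U\subseteq E$ and $\dim E\le2k$. For pairs, choose it so that also $W\subseteq U'$. Let $H_0$ consist of the elements that fix $E$ pointwise and preserve $W$. Its index is at most $q^{4kd}$, and it fixes the point $\omega=U$ or $\omega=(U,U')$.

Take a linear functional $\lambda$ that vanishes on $W$ but not on $U$. For $w\in W$, put

$$\tau_w(v)=v+\lambda(v)w,\qquad \iota(w)=\tau_w\omega .$$

Then $\tau_w\in\hat G_0$, and $h\tau_wh^{-1}=\tau_{hw}$ for $h\in H_0$. So $\iota$ is equivariant. Each $u\in\tau_wU$ has $W$-component $\lambda(u)w$, and $\lambda(u)\ne0$ for some such $u$. So $\iota$ is injective.

*Groups with a form, acting on subspaces.* Let $\beta$ be the nondegenerate form, linear in its first argument. In the orthogonal case let $Q$ be the quadratic form. Singular vectors span $\mathbb V$, so some singular $e$ has $\beta(U,e)\ne0$.

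Choose a nondegenerate subspace $E\supseteq U+\langle e\rangle$ of dimension at most $2k+2$, and put $W=E^\perp$. Let $H_0$ be the pointwise stabilizer of $E$. Its index is at most $q^{(2k+2)d}$. For $w\in W$, define $\tau_w:E\to\mathbb V$ by

$$\tau_w(v)=v+\beta(v,e)\,(w+\mu(w)e).$$

The scalar $\mu(w)$ is chosen as follows.

- In the symplectic case, $\mu=0$.
- In the orthogonal case, $\mu=-Q(w)$.
- In the unitary case, $\mu$ solves $\mu+\bar\mu=-\beta(w,w)$ and is chosen as a function of $\beta(w,w)$.

Expanding the form shows that $\tau_w$ preserves it. Also $\beta(\tau_wv,e)=\beta(v,e)$, so $\tau_w$ is injective. By Witt's lemma it extends to an isometry of $\mathbb V$. Precomposing with an isometry supported on $W$ corrects the determinant, spinor norm or Dickson invariant. So the extension can be taken in $\hat G_0$.

Hence $\iota(w)=\tau_wU$ lies in $\Omega$. This map is equivariant because $\mu(hw)=\mu(w)$. It is injective because each $u\in\tau_wU$ has $W$-component $\beta(u,e)w$.

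*Quadratic forms.* Fix $Q\in\Omega$ and vectors $e,f$ with $Q(e)=Q(f)=0$ and $\beta(e,f)=1$. Let $H_0$ stabilize $Q$, $e$ and $f$. Its index is at most $Nq^{2d}$. For $w\in W=\langle e,f\rangle^\perp$, put

$$v_w=w+e+Q(w)f,\qquad\iota(w)=Q+\beta(\cdot,v_w)^2 .$$

Since $Q(v_w)=0$, the form $\iota(w)$ is $Q$ composed with the symplectic transvection $x\mapsto x+\beta(x,v_w)v_w$. So it lies in $\Omega$. The map is equivariant, and it is injective because $\beta$ is nondegenerate and squaring is injective. $\square$

**Lemma 7** (The true element has the best score)**.** *Let $G$ be primitive and not a giant. With probability $1-o(1)$, we have $s(g)>s(g')$ for all $g'\in G\setminus\{g\}$.*

*Proof of Lemma 7.* Let $h\ne1$ move exactly $t$ points. The difference

$$s(g)-s(gh)=\sum_{h\omega\ne\omega}\mathcal A(\omega)\big(\mathcal B'(\omega)-\mathcal B'(h\omega)\big)$$

has mean $\theta t$. It depends on $t$ independent pairs, each of which can change it by at most 6. By McDiarmid's inequality, it is nonpositive with probability at most $e^{-\theta^2t/18}$.

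We now count such $h$. For large $N$, Fact C gives a base of size at most $\sqrt N$. A uniformly random translate of it is again a base, and it contains on average at most $t/\sqrt N$ points moved by $h$. It always contains at least one, so $t\ge\sqrt N$.

By Markov's inequality and averaging, there is one translate in which at least half of these elements $h$ move at most $2t/\sqrt N$ points. An element is determined by the base points it moves and their images. So at most $4N^{4t/\sqrt N}$ elements move exactly $t$ points. Finally,

$$\sum_{t\ge\sqrt N}4N^{4t/\sqrt N}e^{-\theta^2t/18}\to0.\qquad\square$$

### 2.3 Seeded Matching

Fix an $L$-frame of size $n$. For $i\in\{1,2\}$, put $i'=3-i$ and $n_i=|V_i|$. For $x,y\in V_i$ and $z\in V_{i'}$, define

$$A_i(x,z)=\mathcal A(c(x,z)),\qquad B_i(x,z)=\mathcal B(c(x,z)),\qquad F_i^a(x,y)=\mathcal A(\phi_ax)\,\mathcal B(\phi_ay).$$

Let $F_i=\sum_{a=1}^LF_i^a$. This is the counterpart of Hu's seeded similarity matrix, and multiplication by $A_i$ and $B_i^\top$ is the counterpart of Hu's clean-up step. We alternate the two operations, keeping $F_i^0$ for the last round.

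---

**Sub-Algorithm 1** Seeded matching

**Input:** Sign arrays $\mathcal A,\mathcal B$ and an $L$-frame of size $n$.

1. Set $k=\lceil5\log_2\log n\rceil$. Let $S_i^{(0)}$ be the all-ones matrix on $V_i\times V_i$.
2. For $t=1,\dots,k$ and $i=1,2$, compute
$$S_i^{(t)}=n_{i'}^{-1}A_i\big(S_{i'}^{(t-1)}\odot F_{i'}\big)B_i^\top .$$
3. Let $P_i(x,y)=\mathbb 1\{S_i^{(k)}(x,y)\ge(\theta^2L)^k/2\}$.
4. Compute $R_i=n_{i'}^{-1}A_i\big(P_{i'}\odot F_{i'}^0\big)B_i^\top$.

**Output:** All pairs $(x,y)\in V_i\times V_i$, $i=1,2$, with $R_i(x,y)\ge\theta^2/2$.

---

**Theorem 2.3** (Accuracy of Sub-Algorithm 1)**.** *Fix $\theta\in(0,1]$ and $L=\lceil2\theta^{-4}\rceil$. Let $H$ have an $L$-frame of size $n$, and let $h\in H$. In the binary model $\mathbb P_h$, the output equals $\{(v,hv):v\in V\}$ with probability $1-O(1/\log n)$.*

*Proof of Theorem 2.3.* By equivariance, the entry $(x,hy)$ of each of $S_i^{(t)},P_i,R_i$ computed from $(\mathcal A,\mathcal B)$ equals the entry $(x,y)$ computed from $(\mathcal A,\mathcal B')$. So we may assume $h=1$.

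**Steps 1–3.** For a word $w\in[L]^k$ and $z_0=x\in V_i$, put

$$p^{\mathcal A}_w(x)=\nu^{-1/2}\sum_{z_1,\dots,z_k}\ \prod_{t=1}^k\mathcal A(c(z_{t-1},z_t))\,\mathcal A(\phi_{w_t}z_t).\tag{4}$$

Here the $z_t$ alternate between $V_{i'}$ and $V_i$, and $\nu$ is the number of such sequences. Define $p_w^{\mathcal B}$ likewise. Unrolling step 2 gives

$$S(x,y):=S_i^{(k)}(x,y)=\sum_{w\in[L]^k}p_w^{\mathcal A}(x)\,p_w^{\mathcal B}(y).$$

Put $\Lambda=(\theta^2L)^k$. Since $L^{2k}=n^{o(1)}$, Lemma 8 gives the following identities up to additive errors $n^{-1+o(1)}$:

$$\mathbb ES(x,x)=\Lambda,\qquad \mathbb ES(x,x)^2=\Lambda^2+(1+\theta^{4k})L^k,\qquad \mathbb ES(x,y)^2=L^k\quad(x\ne y).$$

Moreover, $\Lambda^2/L^k=(\theta^4L)^k\ge2^k\ge\log^5n$. By Chebyshev's inequality, each entry of $P_i$ differs from the corresponding entry of the identity matrix with probability at most $12/\log^5n$, for large $n$. By Markov's inequality, with probability $1-O(1/\log n)$ we have, for both $i$,

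$$\#\{z:P_i(z,z)=0\}\le\frac{n_i}{\log^4n},\qquad\sum_{z\ne z'}P_i(z,z')\le\frac{n_i^2}{\log^4n}.\tag{5}$$

**Step 4.** Put $f_z=\mathcal A(\phi_0z)$ and $f'_z=\mathcal B(\phi_0z)$. By (F2), the pairs $(f_z,f'_z)$ are independent of each other and of all the matrices $A_i,B_i,P_i$. We have

$$n_{i'}R_i(x,y)=\sum_{z,z'}A_i(x,z)B_i(y,z')P_{i'}(z,z')f_zf'_{z'} .$$

On the event (5), the terms with $z=z'$ add up to

$$\sum_zA_i(x,z)B_i(y,z)f_zf'_z+o(n_{i'}).$$

By (F3), this sum has mean $\theta^2n_{i'}\mathbb 1\{x=y\}$, and each point of $\Omega$ is used by at most two of its terms. By McDiarmid's inequality, it deviates from its mean by more than $\theta^2n_{i'}/4$ with probability at most $2e^{-c_1\theta^4n}$, for an absolute $c_1>0$.

For the terms with $z\ne z'$, condition on everything except $f$ and $f'$. Their sum has the form

$$Y=\sum_{z\ne z'}\alpha_{zz'}f_zf'_{z'}=4\,\mathbb E_J\sum_{z\in J,\ z'\notin J}\alpha_{zz'}f_zf'_{z'},$$

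where $J$ is a uniformly random subset of $V_{i'}$. On (5), $\|\alpha\|_F\le n_{i'}/\log^2n$.

For fixed $J$, the inner sum is a degree-two polynomial in independent uniform signs. Bonami's inequality therefore gives $\|Y\|_p\le4p\|\alpha\|_F$ for $p\ge2$. Taking $p=20\log n$, we get $|Y|=O(n_{i'}/\log n)$ outside an event of probability $n^{-20}$.

There are at most $2n^{16}$ pairs $(x,y)$. So with probability $1-O(1/\log n)$, every entry $R_i(x,y)$ is within $\theta^2/3$ of $\theta^2\mathbb 1\{x=y\}$. The output is then correct. $\square$

**Lemma 8** (Moments of the path sums)**.** *Let $h=1$ and $r\in\{2,4\}$. For $j\in[r]$, take $x_j\in V_i$, $w^j\in[L]^k$ and $\mathcal X_j\in\{\mathcal A,\mathcal B\}$. Then*

$$\mathbb E\prod_{j=1}^rp_{w^j}^{\mathcal X_j}(x_j)=\sum_{\text{pairings of }[r]}\ \prod_{\{j,l\}}\mathbb 1\{x_j=x_l,\ w^j=w^l\}\,\theta_{jl}^{2k}+O(n^{-1+o(1)}),$$

*where $\theta_{jl}=1$ if $\mathcal X_j$ and $\mathcal X_l$ are the same array, and $\theta_{jl}=\theta$ otherwise.*

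*Proof of Lemma 8.* Expand the product using (4). Each term describes $r$ walks starting from the *roots* $x_j$, and is at most $\nu^{-r/2}$ in absolute value. Call the $rk$ positions $(j,t)$ with $t\ge1$ *slots*. Group the terms by the partition of the slots according to the vertices that occupy them. There are at most $(4k)^{4k}=n^{o(1)}$ partitions.

**Every vertex occupies two slots.** If a vertex occupies exactly one slot, then by (F2) the term has a centered factor independent of the others. Its mean is zero.

Suppose every class has at least two slots and some class has more. The number of slots on each side $V_1,V_2$ is even, so one side has at least one class fewer than half its slots. Such a partition accounts for at most $\nu^{r/2}/n$ terms. We may therefore assume that all classes have exactly two slots.

**Coincidences are rare.** Call a term *degenerate* if a root occupies a slot, or if two distinct traversed edges have the same value of $c$.

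By (F3), two such edges are disjoint. The first has an endpoint that occupies a slot. That endpoint is determined by the other three endpoints, again by (F3). So each partition has $O(k^2\nu^{r/2}/n)$ degenerate terms, and we discard them.

**The remaining walks coincide in pairs.** In a nondegenerate term, distinct edges carry independent variables. If the mean is nonzero, every traversed edge is used at least twice. There are thus at most $rk/2$ distinct edges.

Merge all the roots into one vertex. The resulting multigraph is connected and has $rk/2+1$ vertices. So it is a tree, and each edge is used exactly twice.

Each non-root vertex is entered exactly twice. A leaf can be entered only from its parent, so both uses of its edge point away from the root. Induction from the leaves gives the same conclusion for every edge. Hence every walk moves away from the root at each step.

The last vertex of a walk has depth $k$. So it is the last vertex of exactly one other walk, and these two walks coincide, including their roots. Walks from different pairs share no non-root vertex.

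Now fix a pairing in which paired walks have equal roots. It accounts for $\nu^{r/2}(1-O(k^2/n))$ nondegenerate terms. In each, a pair $\{j,l\}$ contributes $\theta_{jl}^k$ from its edges and $\theta_{jl}^k\mathbb 1\{w^j=w^l\}$ from its vertices. Summing over the pairings proves the formula. $\square$

## References

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, 131(4):528–552.

Braunfeld, S. (2022). Monadic stability and growth rates of ω-categorical structures. *Proceedings of the London Mathematical Society*, 124(3):373–386.

Burness, T. C. and Giudici, M. (2016). *Classical Groups, Derangements and Primes*. Cambridge University Press.

Cherlin, G. and Hrushovski, E. (2003). *Finite Structures with Few Types*. Princeton University Press.

Ding, J. and Li, Z. (2022). A polynomial time iterative algorithm for matching Gaussian matrices with non-vanishing correlation. arXiv:2212.13677.

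Ding, J. and Li, Z. (2023). A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179(1):29–115.

Halasi, Z., Liebeck, M. W., and Maróti, A. (2019). Base sizes of primitive groups: bounds with explicit constants. *Journal of Algebra*, 521:16–43.

Hu, J. Proofs. Working note on Gaussian tensor matching.

Jiao, S., Wu, Y., and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Liebeck, M. W., Praeger, C. E., and Saxl, J. (1988). On the O'Nan–Scott theorem for finite primitive permutation groups. *Journal of the Australian Mathematical Society, Series A*, 44(3):389–396.

Liebeck, M. W. and Shalev, A. (1999). Simple groups, permutation groups, and probability. *Journal of the American Mathematical Society*, 12(2):497–520.

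Mao, C., Wu, Y., Xu, J., and Yu, S. H. (2023). Random graph matching at Otter's threshold via counting chandeliers. In *Proceedings of the 55th ACM Symposium on Theory of Computing*. arXiv:2209.12313.

Wu, Y., Xu, J., and Yu, S. H. (2023). Testing correlation of unlabeled random graphs. *Annals of Applied Probability*, 33(4):2519–2558.
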